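\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Tk}{\mathcal{T}_k}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1:} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textsl{#1}}
\allowdisplaybreaks

\begin{document}
\title{A Factorial Law for Prescribed-Time Control of Switching Linear Systems with Resets}
\author{Claude}
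\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much overshoot is unavoidable when a switching plant must be steered to the origin at a prescribed time. The plant has finitely many controllable linear modes and linear resets. Its state and current mode are measured, and its switching signal obeys a blow-up average dwell-time condition with chatter bound $N$. We prove that, as $N\to\infty$ with the other parameters fixed, the least worst-case overshoot over all causal controllers is $(N!)^{\gamma}e^{O(N)}$, where $\gamma\geq0$ is a rational number that depends only on the plant. The lower bound allows nonlinear controllers with memory and arbitrarily large inputs. The upper bound is achieved by linear feedback with a bounded input. The main tool is a converse theorem: for $n$ states and $|\Q|$ modes, multiple quadratic Lyapunov functions lose at most a factor $2n^{3/2}|\Q|^{1/2}$ per switch against any causal controller. A finite subspace test decides whether $\gamma=0$, and in that case the exponential growth rate of the overshoot is determined by the resets alone. Without resets, either the overshoot grows at most polynomially or $\gamma\geq1$. We give three applications: (a) a linear program for $\gamma$ in single-input plants; (b) the exact exponent of a ring with intermittent actuators; and (c) a local factorial law for smooth nonlinear plants with controllable linearized modes.
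\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{P}{rescribed-time} (PT) control brings the state of a system to its target at a time $T$ chosen in advance, usually by means of a gain that blows up at $T$ \cite{song17,song23}. Ochoa, Espitia, and Poveda \cite{oep} extended this technique to switching systems with resets. They introduced the \emph{blow-up average dwell-time} condition, under which switches may accumulate at $T$, and proved PT stability when the dwell-time parameter is large enough. For fixed Lyapunov functions, their overshoot estimate is exponential in the chatter bound $N$, which is the number of switches allowed in an arbitrarily short burst.

In the model of \cite{oep} the gain multiplies the whole vector field. The decay rate can then be increased without changing the Lyapunov functions, and hence without changing the loss incurred at a switch. Feedback can produce this structure in fully actuated plants, which are the ones regulated in \cite{oep}. An underactuated plant behaves differently. To reduce an unactuated coordinate at rate $\lambda$, the coordinate that drives it must be about $\lambda$ times larger, and a switch may exchange the roles of the two. This suggests that $N$ switches can accumulate a factor $\lambda^N$ against a decay $e^{-\lambda T}$. The maximum of $\lambda^Ne^{-\lambda T}$ over $\lambda$ is $(N/eT)^N$, which is factorial in $N$. The question is for which plants such a loss occurs, how large it is, and whether a better controller can avoid it.

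For a single mode, the peaking caused by fast stabilization is classical \cite{izmailov,sk}, as is the cost of fast null controls \cite{seidman}. Cheng, Guo, Lin, and Wang \cite{cheng} used upper bounds on peaking to stabilize controllable modes under any known finite switching frequency. Labbadi, Polyakov, and Efimov \cite{lpe} recently gave sufficient conditions for finite-time and nearly fixed-time stabilization of linear modes that share a dilation. Exact results are available in discrete time under arbitrary switching: a hierarchy of matrix inequalities characterizes stabilizability \cite{adg}, and a subspace recursion characterizes fixed-time stabilizability \cite{pag}. The known limitations of PT control concern measurement noise \cite{aldana} and the integral of the gain \cite{aal}. To the best of our knowledge, the growth of the optimal overshoot with the number of switches has not been determined.

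We answer this question for undisturbed plants with finitely many controllable linear modes and linear resets, when the state and the current mode are measured. The contributions are the following:

\vspace{0.1cm}
(a) We prove a converse to the method of multiple quadratic Lyapunov functions. Let $M(\lambda)$ be the least factor by which quadratic Lyapunov norms with decay rate $\lambda$ must be allowed to grow at a switch. Theorem~\ref{thm:converse} shows that, against \emph{every} causal controller that achieves this rate, $N$ switches force an overshoot of order at least $(M(\lambda)/\theta)^{N+1}$. Here $\theta=2n^{3/2}|\Q|^{1/2}$ depends only on the numbers of states and modes.

\vspace{0.1cm}
(b) We deduce a factorial law. The function $M(\lambda)$ grows like $\lambda^\gamma$ for a rational $\gamma\geq0$. Theorem~\ref{thm:main} shows that the optimal PT overshoot is $(N!)^\gamma e^{O(N)}$, for every fixed dwell-time parameter and blow-up order. For $\gamma>0$ it also identifies the base of the exponential factor to within $\theta$. The matching controller is a linear feedback scheduled by the time and the number of past switches. Theorem~\ref{thm:test} characterizes $\gamma=0$ by a subspace test and gives the exact exponential rate in that case.

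\vspace{0.1cm}
(c) We compute $\gamma$ for all single-input plants and for a ring with intermittent actuators. It follows that the possible exponents are exactly the nonnegative rationals if resets are allowed, and exactly $0$ and the rationals $\gamma\geq1$ if they are not. We also prove a local version of the law, for the joint overshoot of state and input, in $C^2$ plants with controllable linearized modes.

\vspace{0.1cm}
Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:converse} proves the converse theorem, and Section~\ref{sec:main} proves the factorial law and the subspace test. Section~\ref{sec:apps} contains the applications, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $e_i$ for the coordinate vectors, and $y_+=\max\{y,0\}$. For $Y\succ0$ we use the pair of dual norms
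\[
|x|_Y:=(x^\top Y^{-1}x)^{1/2},\qquad h_Y(\xi):=(\xi^\top Y\xi)^{1/2}.
\]
For $Y,Z\succ0$ and $\chi>0$, each of the following statements is equivalent to $\|Z^{-1/2}RY^{1/2}\|\leq\chi$:
\begin{equation}\label{eq:equiv}
RYR^\top\preceq\chi^2Z;\qquad |Rx|_Z\leq\chi|x|_Y\ \ \forall x;\qquad h_Y(R^\top\xi)\leq\chi h_Z(\xi)\ \ \forall\xi.
\end{equation}
The letter $C$ denotes positive constants that may change from line to line. They never depend on the chatter bound, the rate $\lambda$, the time $t$, the initial state, or the switching signal. We write $Y\asymp Z$ if $C^{-1}Z\preceq Y\preceq CZ$.

\subsection{Switching Plants with Resets}
Let $\Q$ be a finite set with $|\Q|\geq2$. A switching signal is a right-continuous map $\sigma:[0,T)\to\Q$ with finitely many switches in each compact interval. The number of its switches in $(t_1,t_2]$ is $N_\sigma(t_1,t_2)$. The horizon $T$ is finite unless stated otherwise. The plant is
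\begin{equation}\label{eq:plant}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x(t)=R_{qp}\,x(t^-)\quad\text{if }\sigma(t^-)=p\neq q=\sigma(t),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and $x(0)=x_0$. The matrices $R_{qp}$ may be singular, and conditions involving them are understood for all $p\neq q$. The plant is \emph{without resets} if every $R_{qp}=I$. We set $\bar r:=\max\{1,\max_{p\neq q}\|R_{qp}\|\}$.

\begin{assumption}\label{as:ctrb}
Every pair $(A_q,B_q)$ is controllable. The largest controllability index of these pairs is denoted by $\nu\leq n$.
\end{assumption}

This assumption is in force throughout. It is necessary for our problem, since constant switching signals will be admissible.

Fix $k\geq1$ and $\tau_d\in(0,\infty]$. The blow-up gain and its time dilation are
\[
\mu_k(t):=\Big(\frac{T}{T-t}\Big)^k,\qquad \Tk(t):=\int_0^t\mu_k(t')\,dt'.
\]
For an integer $N\geq1$, let $\Sigma(N)$ be the set of signals such that
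\begin{equation}\label{eq:buadt}
N_\sigma(t_1,t_2)\leq N+\frac{\Tk(t_2)-\Tk(t_1)}{\tau_d},\qquad 0\leq t_1\leq t_2<T.
\end{equation}
This is the blow-up average dwell-time condition of \cite{oep}, normalized by $\mu_k(0)=1$. The set $\Sigma(N)$ contains every signal with at most $N$ switches. If $\tau_d<\infty$, it also contains signals with infinitely many.

\subsection{Causal Controllers and Overshoot}
A \emph{causal controller} for a class of signals assigns to each $(x_0,\sigma)$ a measurable, locally bounded input on $[0,T)$. We only require that, for the same $x_0$, signals that agree on $[0,t)$ receive inputs that agree almost everywhere on $[0,t)$. Thus the controller may be nonlinear, discontinuous, and have unlimited memory, but it does not know future switches.

\begin{definition}\label{def:cost}
The \emph{optimal overshoot} $\Pi(N)$ is the infimum of the numbers $P$ for which some causal controller achieves
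\[
\lim_{t\to T}x(t)=0,\qquad \sup_{t<T}|x(t)|\leq P|x_0|,\qquad\forall x_0\in\R^n,\ \sigma\in\Sigma(N).
\]
The \emph{linear feedback cost} $\kappa(N)$ is the infimum of the numbers $P$ for which some feedback $u(t)=K(t)x(t)$ achieves
\begin{equation}\label{eq:pts}
|x(t)|+|u(t)|\leq Pe^{-\Tk(t)}|x_0|,\qquad\forall t<T,\ x_0\in\R^n,\ \sigma\in\Sigma(N).
\end{equation}
Here $K(t)$ must be piecewise constant, determined by $t$ and $\sigma|_{[0,t]}$, and bounded by a polynomial in $\mu_1(t)$ that does not depend on $\sigma$.
\end{definition}

Clearly $1\leq\Pi(N)\leq\kappa(N)$, and both are nondecreasing in $N$. We bound $\Pi$ from below and $\kappa$ from above. Note that $\Pi$ places no cost on the input, whereas \eqref{eq:pts} is a PT stability estimate for both state and input.

\subsection{Two Standard Facts}
\begin{enumerate}[(F1)]
\item \emph{Finsler's lemma} \cite{lmi}. If a quadratic form $\phi$ on a finite-dimensional space is negative definite on the kernel of a linear map $L$, then $\phi(\xi)-\alpha|L\xi|^2$ is negative definite for all large $\alpha$.
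\item \emph{Semialgebraic growth} \cite[Chs.~2--3]{bpr}. A set defined from real polynomial inequalities by finitely many Boolean operations and quantifiers is semialgebraic. A positive semialgebraic function on a half-line equals $b\lambda^\gamma(1+o(1))$ as $\lambda\to\infty$, for some $b>0$ and $\gamma\in\mathbb{Q}$.
\end{enumerate}

\section{A CONVERSE THEOREM FOR MULTIPLE QUADRATIC LYAPUNOV FUNCTIONS}\label{sec:converse}
\subsection{The Optimal Jump Factor}
For $\lambda>0$ and $q\in\Q$, let
\[
\Y_q(\lambda):=\big\{Y\succeq0:\ \xi^\top(A_qY+YA_q^\top+2\lambda Y)\xi\leq0\ \ \forall\xi\in\ker B_q^\top\big\}.
\]
A \emph{chain of length $l$} is the system $\dot z_i=z_{i+1}$ for $i<l$, $\dot z_l=u$. We collect some standard properties, proved in the Appendix.

\begin{lemma}\label{lem:cone}
The following holds:
\begin{enumerate}[(a)]
\item $\Y_q(\lambda)$ is a closed convex cone that contains a positive definite matrix and shrinks as $\lambda$ increases. It depends on $B_q$ only through $\im B_q$, is unchanged by linear feedback, and transforms by congruence under changes of coordinates.
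\item If $0\prec Y\in\Y_q(\lambda)$ and $\lambda'<\lambda$, there is $K$ with $(A_q+B_qK)Y+Y(A_q+B_qK)^\top\preceq-2\lambda'Y$.
\item If $0\prec Y\in\Y_q(\lambda)$ and $\xi\in\ker B_q^\top$, then $\lambda h_Y(\xi)\leq h_Y(A_q^\top\xi)$.
\item For a chain of length $l$ there is $Y_0\succ0$ such that $D_sY_0D_s\in\Y(\lambda)$ whenever $s\geq\lambda$, where $D_s:=\diag(1,s,\ldots,s^{l-1})$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:M}
The \emph{optimal jump factor} $M(\lambda)$ is the infimum of the numbers $\chi\geq1$ for which there are matrices satisfying
\begin{equation}\label{eq:lmi}
0\prec Y_q\in\Y_q(\lambda),\qquad R_{qp}Y_pR_{qp}^\top\preceq\chi^2Y_q.
\end{equation}
\end{definition}

By Lemma~\ref{lem:cone}(b) and \eqref{eq:equiv}, the norms $|x|_{Y_q}$ are multiple Lyapunov functions of the kind used in average dwell-time analysis \cite{hm}. For fixed $\lambda$ and $\chi$, the conditions \eqref{eq:lmi} are linear matrix inequalities.

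\begin{lemma}\label{lem:gamma}
There are $b>0$ and a rational number $\gamma\in[0,\nu-1]$ such that
\begin{equation}\label{eq:gamma}
M(\lambda)=b\lambda^\gamma(1+o(1))\qquad\text{as }\lambda\to\infty.
\end{equation}
\end{lemma}
\begin{pf}
The function $M$ is finite by Lemma~\ref{lem:cone}(a), is semialgebraic, and is at least $1$. Hence (F2) gives \eqref{eq:gamma} with a rational $\gamma\geq0$. After feedback and a change of coordinates, each mode is a direct sum of chains of length at most $\nu$ \cite{brunovsky}. For $\lambda\geq1$, Lemma~\ref{lem:cone}(d) then gives $Y_q\in\Y_q(\lambda)$ with $C^{-1}I\preceq Y_q\preceq C\lambda^{2(\nu-1)}I$. Therefore $M(\lambda)\leq C\lambda^{\nu-1}$.
\end{pf}

We call $\gamma$ the \emph{peaking exponent} of the plant. Neither $b$ nor $\gamma$ depends on $(T,k,\tau_d)$.

\subsection{Ellipsoidal Bounds for a Single Mode}
An adversary can switch at the worst instant, so we need to control suprema over time. Quadratic Lyapunov functions correspond instead to integrals over time. The next lemma passes from one to the other with a constant that does not depend on the system matrices. A \emph{finite trajectory} of $(A,B)$ is a solution of $\dot x=Ax+Bu$ on $[0,\infty)$, with $u$ measurable and bounded, such that $x$ and $u$ vanish for all large $t$.

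\begin{lemma}\label{lem:transfer}
Let $(A,B)$ be controllable with $n$ states, let $H$ be a matrix, and let $\eta_0>0$. If every finite trajectory satisfies $\int_0^\infty|Hx|^2dt\leq\eta_0^2\int_0^\infty|x|^2dt$, then every finite trajectory satisfies
\[
|Hx(0)|\leq2n\eta_0\sup_{t\geq0}|x(t)|.
\]
\end{lemma}

The proof is in the Appendix. It uses a storage function in the sense of Willems \cite{willems} to build a filter that recovers $x(0)$ from the future trajectory. It then uses the principle that the peak gain of a filter of order $n$ is at most of order $n$ times its energy gain \cite{bd,gcp}.

\begin{prop}\label{prop:ellipsoid}
Let $q\in\Q$, $\lambda>0$, and $Z\succ0$. There is $Y\in\Y_q(\lambda)$ with $0\prec Y\preceq Z$ and the following property. If $t_0<T\leq\infty$ and $x$ is a trajectory of mode $q$ on $[t_0,T)$, with a locally bounded input and with $e^{\lambda t}x(t)\to0$ as $t\to T$, then
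\begin{equation}\label{eq:ellipsoid}
e^{\lambda t_0}|x(t_0)|_Y\leq2n^{3/2}\sup_{t_0\leq t<T}e^{\lambda t}|x(t)|_Z.
\end{equation}
\end{prop}
\begin{pf}
By a change of coordinates and a time shift we may assume that $Z=I$ and $t_0=0$. The set $\mathcal{C}:=\{X\in\Y_q(\lambda):X\preceq I\}$ is compact and convex, and it contains a positive definite matrix. As in the construction of John's ellipsoid, let $Y$ maximize the determinant on $\mathcal{C}$. Then $Y\succ0$, and the first-order optimality condition for $\ln\det$ gives
\begin{equation}\label{eq:john}
\tr(Y^{-1}X)\leq n,\qquad\forall X\in\mathcal{C}.
\end{equation}
Let $y\not\equiv0$ be a finite trajectory of $(A_q+\lambda I,B_q)$, and let $X=\int_0^\infty yy^\top dt$. For $\xi\in\ker B_q^\top$,
\[
\xi^\top(A_qX+XA_q^\top+2\lambda X)\xi=\int_0^\infty\frac{d}{dt}(\xi^\top y)^2\,dt=-(\xi^\top y(0))^2\leq0.
\]
Thus $X/\tr X\in\mathcal{C}$, and \eqref{eq:john} gives $\int|y|_Y^2\,dt\leq n\int|y|^2dt$. By Lemma~\ref{lem:transfer} with $H=Y^{-1/2}$, every finite trajectory of this pair satisfies $|y(0)|_Y\leq2n^{3/2}\sup|y|$.

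Finally, $y(t)=e^{\lambda t}x(t)$ is a trajectory of the same pair. Stop it at $t_1<T$ and steer it to zero in one unit of time. By controllability, the added arc can be bounded by a fixed multiple of $|y(t_1)|$. Applying the last inequality and letting $t_1\to T$ proves \eqref{eq:ellipsoid}.
\end{pf}

\begin{remark}
Proposition~\ref{prop:ellipsoid} is a controlled counterpart of the part of the Kreiss matrix theorem \cite{kreiss} that turns a bound on trajectories into a quadratic Lyapunov function. Here the trajectories may be generated by arbitrary inputs. What matters below is that the constant is independent of $\lambda$ and $Z$, because the matrices $Z$ that arise are badly conditioned.
\end{remark}

\subsection{A Lower Bound for All Causal Controllers}
The following theorem is the first main result.

\begin{thm}\label{thm:converse}
Suppose that Assumption~\ref{as:ctrb} holds. Let $T\in(0,\infty]$, $\lambda>0$, and $N\in\mathbb{Z}_{\geq0}$. Suppose that a causal controller achieves
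\[
\lim_{t\to T}e^{\lambda t}x(t)=0,\qquad\sup_{t<T}e^{\lambda t}|x(t)|\leq P|x_0|,
\]
for every $x_0$ and every signal with at most $N$ switches. Then
\begin{equation}\label{eq:converse}
P\geq\frac{1}{\bar r}\left(\frac{M(\lambda)}{\theta}\right)^{N+1},\qquad\theta:=2n^{3/2}|\Q|^{1/2}.
\end{equation}
\end{thm}
\begin{pf}
The proof has three steps.

\step{Step 1: One ellipsoid for each number of remaining switches.} For $j=0,\ldots,N$ and $p\in\Q$, define $Z_p^j$ and $Y_p^j$ recursively. Let
\[
Z_p^0:=I,\qquad (Z_p^j)^{-1}:=I+\sum_{q\neq p}R_{qp}^\top(Y_q^{j-1})^{-1}R_{qp}\quad(j\geq1),
\]
and let $Y_p^j\in\Y_p(\lambda)$ be given by Proposition~\ref{prop:ellipsoid} with $Z=Z_p^j$. Since $Y_p^j\preceq Z_p^j$, we have $|R_{qp}x|_{Y_q^{j-1}}\leq|x|_{Z_p^j}\leq|x|_{Y_p^j}$. Hence, by \eqref{eq:equiv},
\begin{equation}\label{eq:chain}
Y_p^0\preceq I,\qquad R_{qp}Y_p^jR_{qp}^\top\preceq Y_q^{j-1}\quad(j\geq1).
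\end{equation}

\step{Step 2: The controller must respect these ellipsoids.} We claim that, for $0\leq j\leq N$ and every signal with at most $N$ switches,
\begin{equation}\label{eq:claim}
N_\sigma(0,t_0)\leq N-j\quad\Longrightarrow\quad e^{\lambda t_0}|x(t_0)|_{Y^j_{\sigma(t_0)}}\leq\theta^{j+1}P|x_0|.
\end{equation}
Let $p=\sigma(t_0)$. By causality, $x(t_0)$ does not change if we replace $\sigma$ by $p$ on $[t_0,T)$, and we do so. For $j=0$ the claim then follows from \eqref{eq:ellipsoid}.

Suppose that the claim holds for $j-1$. Given $t_1\in(t_0,T)$ and $q\neq p$, consider the signal that equals $\sigma$ on $[0,t_1)$ and $q$ on $[t_1,T)$. It has at most $N-j+1$ switches. By causality, its state at $t_1$ is $R_{qp}x(t_1)$, where $x$ is the trajectory under $\sigma$. The induction hypothesis gives
\[
e^{\lambda t_1}|R_{qp}x(t_1)|_{Y_q^{j-1}}\leq\theta^jP|x_0|.
\]
Also $e^{\lambda t_1}|x(t_1)|\leq\theta^jP|x_0|$. Summing the squares of these $|\Q|$ inequalities, we obtain
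\[
e^{\lambda t_1}|x(t_1)|_{Z_p^j}\leq|\Q|^{1/2}\theta^jP|x_0|,\qquad\forall t_1\in(t_0,T).
\]
By continuity this also holds at $t_0$, and \eqref{eq:ellipsoid} gives \eqref{eq:claim}.

Take $t_0=0$ and $j=N$. Since $x_0$ and $\sigma(0)$ are arbitrary, we conclude that
\begin{equation}\label{eq:top}
Y_q^N\succeq(\theta^{N+1}P)^{-2}I,\qquad\forall q\in\Q.
\end{equation}

\step{Step 3: Removing the switch counter.} Define $\chi$ by $\chi^{N+1}=\bar r\theta^{N+1}P$. Since $P\geq1$, we have $\chi\geq1$. Let $Y_q:=\sum_{j=0}^N\chi^{2j}Y_q^j$. This matrix is positive definite and belongs to the convex cone $\Y_q(\lambda)$. By \eqref{eq:chain} and \eqref{eq:top},
\[
R_{qp}Y_pR_{qp}^\top\preceq\bar r^2I+\sum_{j=1}^N\chi^{2j}Y_q^{j-1}\preceq\chi^{2N+2}Y_q^N+\sum_{j=0}^{N-1}\chi^{2j+2}Y_q^j=\chi^2Y_q.
\]
Thus $M(\lambda)\leq\chi$, which is \eqref{eq:converse}.
\end{pf}

\section{THE PRICE OF SWITCHING IN PT-CONTROL}\label{sec:main}
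\subsection{A Gain Schedule in Hybrid Time}
Fix a number $\hat b$ such that
\begin{equation}\label{eq:bhat}
M(\lambda+2)\leq\hat b\lambda^\gamma\qquad\text{for all large }\lambda.
\end{equation}
Every $\hat b>b$ has this property. If $M$ is constant, so does $\hat b=b$.

\begin{lemma}\label{lem:gains}
There is $a>0$ such that, for every large $\lambda$, there are $Y_q=Y_q(\lambda)\succ0$ and $K_q=K_q(\lambda)$ with
\begin{subequations}\label{eq:gains}
\begin{gather}
(A_q+B_qK_q)Y_q+Y_q(A_q+B_qK_q)^\top\preceq-2(\lambda+1)Y_q,\label{eq:gainsa}\\
R_{qp}Y_pR_{qp}^\top\preceq\Big(1+\frac{1}{2\lambda}\Big)^2\hat b^2\lambda^{2\gamma}\,Y_q,\label{eq:gainsb}\\
\max\{\|Y_q\|,\|Y_q^{-1}\|,\|K_q\|\}\leq\lambda^a.\label{eq:gainsc}
\end{gather}
\end{subequations}
\end{lemma}
\begin{pf}
Conditions \eqref{eq:gainsa}--\eqref{eq:gainsb} are feasible for large $\lambda$, by \eqref{eq:bhat} and Lemma~\ref{lem:cone}(b). Since $\gamma$ is rational, they define a semialgebraic set of tuples $(\lambda,(Y_q,K_q)_{q\in\Q})$. The infimum of $\max_q\max\{\|Y_q\|,\|Y_q^{-1}\|,\|K_q\|\}$ over the feasible matrices is therefore a positive, finite, semialgebraic function of $\lambda$. By (F2), it is smaller than $\lambda^a$ for some $a$ and all large $\lambda$.
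\end{pf}

In particular, for fixed $\lambda$ and $u=K_\sigma(\lambda)x$, the function $v=|x|_{Y_\sigma(\lambda)}$ satisfies
\begin{equation}\label{eq:flowjump}
\dot v\leq-\lambda v\ \text{ during flows},\qquad v^+\leq\chi(\lambda)v\ \text{ at switches},\qquad\chi(\lambda):=\Big(1+\frac1\lambda\Big)\hat b\lambda^\gamma.
\end{equation}
The margin between \eqref{eq:gains} and \eqref{eq:flowjump} will be used only in Section~\ref{sec:nonlinear}.

We now let $\lambda$ depend on $t$ and on the number $j(t):=N_\sigma(0,t)$ of past switches. The guiding choice is $\gamma(N-j)/(T-t)$. With it, the decay gained while a switch is postponed exactly offsets the increase in the cost of that switch. We modify this choice so that $\lambda$ changes rarely and also dominates the switches that accumulate at $T$. Fix $\eps\in(0,1)$, and let
\[
\psi(t):=\frac{(1+\eps\mu_1(t))^k}{T-t},\qquad L:=\lceil\eps N\rceil,\qquad\beta_j:=L+\gamma\big(N-L\lfloor j/L\rfloor\big)_+.
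\]
Let $\bar\psi(t)$ be the smallest integer power of $1+\eps$ that is strictly larger than $\psi(t)$. The feedback is
\begin{equation}\label{eq:feedback}
u(t)=K_{\sigma(t)}(\lambda(t))\,x(t),\qquad\lambda(t):=\beta_{j(t)}\,\bar\psi(t).
\end{equation}
Since
\begin{equation}\label{eq:range}
\eps N/T\leq\lambda(t)\leq CN\mu_1(t)^{k+1},
\end{equation}
the feedback is defined for all large $N$, and it is of the type required in Definition~\ref{def:cost}. Here and in the next proposition, constants may depend on the plant and on $(T,k,\tau_d,\eps,\hat b)$.

\begin{prop}\label{prop:upper}
For all large $N$ and all $\sigma\in\Sigma(N)$, the feedback \eqref{eq:feedback} achieves
\begin{equation}\label{eq:upper}
|x(t)|+|u(t)|\leq N^C\Big(\prod_{l=1}^Ng_l\Big)e^{-\Tk(t)-\mu_k(t)}|x_0|,\qquad g_l:=\hat b\left(\frac{(1+\eps)^{k+1}\big(\gamma l+(1+\gamma)L\big)}{T}\right)^{\gamma}.
\end{equation}
\end{prop}
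\begin{pf}
Fix $t<T$. Let $J=\min\{j(t),N\}$, let $t_1<\cdots<t_J$ be the first $J$ switching times, and let $\Psi(t):=\int_0^t\psi(t')dt'$.

\step{Step 1: Gain updates and late switches.} We follow $v=|x|_{Y_\sigma(\lambda)}$ on $[0,t]$. If a switch and a change of $\lambda$ coincide, we first account for the switch, using the old value of $\lambda$. Put $s=\ln\mu_1(t)$. By \eqref{eq:range}, $\ln\lambda\leq C(1+s)\ln N$ on $[0,t]$. By \eqref{eq:gainsc} and \eqref{eq:flowjump}, each of the following costs a factor of at most $N^{C(1+s)}$: a change of $\lambda$, a switch, the passage from $|x_0|$ to $v(0)$, and the passage from $v(t)$ to $|x(t)|+|u(t)|$.

The sequence $\beta_j$ changes at most $1+1/\eps$ times, and $\bar\psi$ changes at most $C(1+s)$ times on $[0,t]$. By \eqref{eq:buadt}, the number of switches after the $N$-th is at most $\Tk(t)/\tau_d\leq Cse^{(k-1)s}$. Since $(1+s)^2e^{(k-1)s}\leq Ce^{ks}=C\mu_k(t)$, we obtain
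\begin{equation}\label{eq:up1}
|x(t)|+|u(t)|\leq N^{C\mu_k(t)}\exp\Big(-\int_0^t\lambda(t')dt'\Big)\prod_{i=1}^J\chi(\lambda(t_i^-))\ |x_0|.
\end{equation}

\step{Step 2: The first $N$ switches.} By Bernoulli's inequality,
\[
\frac{\dot\psi}{\psi}=\frac{1}{T-t}\Big(1+\frac{k\eps\mu_1}{1+\eps\mu_1}\Big)\leq\frac{1+k\eps\mu_1}{T-t}\leq\psi.
\]
Hence $\psi\leq\psi(0)e^{\Psi}$, and so $\bar\psi\leq(1+\eps)^{k+1}e^{\Psi}/T$. Moreover,
\[
L+\gamma(N-j)_+\leq\beta_j\leq(1+\gamma)L+\gamma(N-j)_+.
\]
Just before $t_i$ the counter equals $i-1$. The upper bound on $\beta_{i-1}$ and \eqref{eq:range} give
\begin{equation}\label{eq:up2}
\chi(\lambda(t_i^-))\leq\Big(1+\frac{T}{\eps N}\Big)\,g_{N-i+1}\,e^{\gamma\Psi(t_i)}.
\end{equation}
For $t'\leq t$ we have $(N-j(t'))_+\geq\#\{i\leq J:t_i>t'\}$. The lower bound on $\beta_j$ therefore gives
\begin{equation}\label{eq:up3}
\int_0^t\lambda(t')dt'\geq L\Psi(t)+\gamma\sum_{i=1}^J\Psi(t_i).
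\end{equation}
When \eqref{eq:up2} and \eqref{eq:up3} are inserted in \eqref{eq:up1}, the switching times cancel. For large $N$ every $g_l$ is at least $1$; for $\gamma=0$ this follows from $\hat b\geq M\geq1$. Consequently,
\[
|x(t)|+|u(t)|\leq e^{T/\eps}\Big(\prod_{l=1}^Ng_l\Big)\exp\big(C\mu_k(t)\ln N-L\Psi(t)\big)|x_0|.
\]

\step{Step 3: Convergence at $T$.} We have $\psi\geq\eps^k\mu_k/(T-t)=\eps^k\dot\mu_k/k$, so $\Psi\geq\eps^k(\mu_k-1)/k$. For large $N$ we have $L\eps^k/k\geq C\ln N+T+1$, with the constant $C$ of the last display. Using also $\Tk\leq T\mu_k$, we get
\[
C\mu_k\ln N-L\Psi\leq C\ln N-(T+1)(\mu_k-1)\leq C\ln N+T+1-\Tk-\mu_k.
\]
This proves \eqref{eq:upper} after enlarging $C$.
\end{pf}

\subsection{The Factorial Law}
The next theorem is the central result of the paper.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:ctrb} holds, and let $b$ and $\gamma\in\mathbb{Q}\cap[0,\nu-1]$ be given by \eqref{eq:gamma}. Fix $T\in(0,\infty)$, $k\geq1$, and $\tau_d\in(0,\infty]$. Then:
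\begin{enumerate}[(a)]
\item $\Pi(N)$ and $\kappa(N)$ are finite for every $N$. As $N\to\infty$,
\[
\Pi(N)=(N!)^\gamma e^{O(N)},\qquad\kappa(N)=(N!)^\gamma e^{O(N)}.
\]
\item If $\gamma>0$ and $E_N:=b\big(\frac{\gamma N}{eT}\big)^\gamma$, then
\begin{equation}\label{eq:base}
\frac{1}{2n^{3/2}|\Q|^{1/2}}\leq\liminf_{N\to\infty}\frac{\Pi(N)^{1/N}}{E_N}\leq\limsup_{N\to\infty}\frac{\kappa(N)^{1/N}}{E_N}\leq1.
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
Proposition~\ref{prop:upper} and monotonicity in $N$ give finiteness. If $\gamma=0$, they also give $1\leq\Pi(N)\leq\kappa(N)\leq N^C\hat b^N$ for large $N$, which is (a). If $\gamma>0$, then (a) follows from (b) and Stirling's formula. It remains to prove (b).

Suppose that a causal controller achieves overshoot $P$ in Definition~\ref{def:cost}. Then it satisfies the hypotheses of Theorem~\ref{thm:converse} for every $\lambda>0$, with constant $e^{\lambda T}P$. Taking $\lambda=\gamma N/T$ gives
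\[
\Pi(N)\geq\bar r^{-1}e^{-\gamma N}\big(M(\gamma N/T)/\theta\big)^{N+1}.
\]
Together with \eqref{eq:gamma}, this proves the first inequality in \eqref{eq:base}.

By Proposition~\ref{prop:upper} and the convergence of Riemann sums,
\[
\limsup_{N\to\infty}\Big(\frac{\ln\kappa(N)}{N}-\gamma\ln\frac NT\Big)\leq\ln\hat b+\gamma(k+1)\ln(1+\eps)+\gamma\int_0^1\ln\big(\gamma y+(1+\gamma)\eps\big)dy.
\]
As $\eps\to0$ and $\hat b\to b$, the right-hand side tends to $\ln b+\gamma(\ln\gamma-1)$. This proves the last inequality in \eqref{eq:base}.
\end{pf}

\begin{remark}
In \cite{oep} the closed loop is given, the dwell time decides stability, and the chatter bound only affects a constant. When the feedback can be designed, these roles change. Every $k$ and $\tau_d$ can be handled, and neither appears in \eqref{eq:base}. On the other hand, if $\gamma>0$, no family of controllers has an overshoot that is only exponential in $N$, even if the controller is redesigned for each $N$.
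\end{remark}

The same exponent governs peaking under the classical average dwell-time condition \cite{hm}.

\begin{cor}
Fix $\tau_d>0$. Let $\Gamma(\lambda,N)$ be the infimum of the numbers $P$ for which a causal controller on $[0,\infty)$ achieves $|x(t)|\leq Pe^{-\lambda t}|x_0|$ for all $x_0$ and all signals with $N_\sigma(t_1,t_2)\leq N+(t_2-t_1)/\tau_d$. There are $C$ and $\lambda_0$ such that
\[
\big|\ln\Gamma(\lambda,N)-\gamma N\ln\lambda\big|\leq C(N+\ln\lambda),\qquad\forall\lambda\geq\lambda_0,\ N\geq1.
\]
\end{cor}
\begin{pf}
The lower bound is Theorem~\ref{thm:converse} with $T=\infty$ and rate $\lambda/2$. By \eqref{eq:gainsc} and \eqref{eq:flowjump}, the static feedback $u=K_\sigma(2\lambda)x$ gives $|x(t)|\leq(2\lambda)^a\chi(2\lambda)^{N+t/\tau_d}e^{-2\lambda t}|x_0|$. Since $\ln\chi(2\lambda)\leq\lambda\tau_d$ for large $\lambda$, the upper bound follows.
\end{pf}

\subsection{Plants without Factorial Peaking}
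A family of subspaces $(S_q)_{q\in\Q}$ of $\R^n$ is \emph{reset-invariant} if $R_{qp}S_p\subset S_q$. Sums of such families are reset-invariant. Let $S_q^0=\{0\}$, and let $(S_q^{i+1})_{q\in\Q}$ be the largest reset-invariant family such that
\begin{equation}\label{eq:recursion}
S_q^{i+1}\subset S_q^i+A_qS_q^i+\im B_q,\qquad\forall q\in\Q.
\end{equation}
The family $(S_q^i)$ is itself a candidate, so the sequence increases. It reaches a limit $(S_q^*)$ in at most $n|\Q|$ steps. Without resets, the subspaces do not depend on $q$, and the recursion is
\[
S^{i+1}=\bigcap_{q\in\Q}\big(S^i+A_qS^i+\im B_q\big).
\]
For identical modes this is Kalman's rank test. It differs from the discrete-time recursion of \cite{pag}, which uses preimages under the matrices $A_q$.

We will use the dual description. Let $W_q^i:=(S_q^i)^\perp$ and
\[
U_q^i:=(S_q^i+A_qS_q^i+\im B_q)^\perp=\{\xi\in W_q^i\cap\ker B_q^\top:\ A_q^\top\xi\in W_q^i\}.
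\]
Then $(W_q^{i+1})$ is the smallest family with $U_q^i\subset W_q^{i+1}$ and $R_{qp}^\top W_q^{i+1}\subset W_p^{i+1}$. It is computed by the iteration
\begin{equation}\label{eq:closure}
V_p^0=U_p^i,\qquad V_p^{l+1}=V_p^l+\sum_{q\neq p}R_{qp}^\top V_q^l,\qquad W_p^{i+1}=V_p^d.
\end{equation}
By counting dimensions, one can take $d=n|\Q|$. Without resets, one can take $d=1$.

Two further quantities depend only on the resets. Let $r_*$ be the infimum of the numbers $r\geq1$ for which there are $\bar Y_q\succ0$ with $R_{qp}\bar Y_pR_{qp}^\top\preceq r^2\bar Y_q$. This is the optimal jump factor of a fully actuated plant with the same resets. Also let
\[
\varrho_l:=\max_{q_i\neq q_{i-1}}\|R_{q_lq_{l-1}}\cdots R_{q_1q_0}\|,\qquad\varrho:=\max\Big\{1,\lim_{l\to\infty}\varrho_l^{1/l}\Big\}.
\]
The limit exists by submultiplicativity. It is the joint spectral radius of the resets along admissible sequences of modes.

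\begin{thm}\label{thm:test}
Under Assumption~\ref{as:ctrb}, the following are equivalent:
\begin{enumerate}[(i)]
\item $\gamma=0$;
\item $S_q^*=\R^n$ for every $q\in\Q$;
\item $M(\lambda)=r_*$ for every $\lambda>0$.
\end{enumerate}
If they hold, then for all fixed $T\in(0,\infty)$, $k\geq1$, and $\tau_d\in(0,\infty]$,
\begin{equation}\label{eq:jsr}
\lim_{N\to\infty}\Pi(N)^{1/N}=\lim_{N\to\infty}\kappa(N)^{1/N}=\varrho.
\end{equation}
If, in addition, every $\|R_{qp}\|\leq1$, then $\kappa(N)\leq N^C$ for $N\geq2$. If (i)--(iii) fail, then $\gamma\geq1/(n|\Q|)$, and $\gamma\geq1$ for plants without resets.
\end{thm}
\begin{pf}
Clearly (iii) implies (i). The rest of the proof has three steps.

\step{Step 1: If (ii) fails, then $\gamma\geq1/d$.} Take $i$ so large that $W_q^i=W_q^{i+1}$ for all $q$, and consider the subspaces in \eqref{eq:closure}. Let $Y_q$ and $\chi\geq1$ satisfy \eqref{eq:lmi}, and set
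\[
H_l:=\max\{h_{Y_q}(\xi):\ q\in\Q,\ \xi\in V_q^l,\ |\xi|\leq1\}.
\]
Since (ii) fails, $H_d>0$. Every $\xi\in V_p^{l+1}$ can be written as $\xi_p+\sum_{q\neq p}R_{qp}^\top\xi_q$, with $\xi_q\in V_q^l$ and $|\xi_q|\leq C|\xi|$ for all $q$. Here $C$ depends only on the plant. By \eqref{eq:equiv}, it follows that $H_{l+1}\leq C\chi H_l$.

If $\xi\in V_q^0=U_q^i$, then $\xi\in\ker B_q^\top$ and $A_q^\top\xi\in W_q^i=V_q^d$. Lemma~\ref{lem:cone}(c) thus gives $\lambda H_0\leq CH_d$. Combining these bounds, $\lambda H_d\leq C\chi^dH_d$. Hence $M(\lambda)^d\geq\lambda/C$, and $\gamma\geq1/d$. This proves that (i) implies (ii), as well as the last sentence of the theorem.

\step{Step 2: (ii) implies (iii).} We always have $M(\lambda)\geq r_*$. For the reverse inequality, fix $\lambda$, and fix $r\geq1$ and $\bar Y_q$ as in the definition of $r_*$. In this step write $(\xi,\zeta)_q=\xi^\top\bar Y_q\zeta$ and $|\xi|_q=(\xi,\xi)_q^{1/2}$, so that $|R_{qp}^\top\xi|_p\leq r|\xi|_q$.

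We use a dual form of backstepping. We prove by descending induction on $i$ that, for every $r'>r$, there are inner products $\langle\cdot,\cdot\rangle_q$ on $W_q^i$, with norms $h_q$, such that
\begin{subequations}\label{eq:ind}
\begin{align}
\langle A_q^\top\xi,\xi\rangle_q+\lambda h_q(\xi)^2&<0,&&\forall\xi\in U_q^i\setminus\{0\},\label{eq:inda}\\
h_p(R_{qp}^\top\xi)&\leq r'h_q(\xi),&&\forall\xi\in W_q^i.\label{eq:indb}
\end{align}
\end{subequations}
By (ii), $W_q^i=\{0\}$ for large $i$, and then there is nothing to prove. Given $r'>r$, choose $r''\in(r,r')$ and inner products that satisfy \eqref{eq:ind} at level $i+1$ with factor $r''$.

Let $X_q$ be the $(\cdot,\cdot)_q$-orthogonal complement of $W_q^{i+1}$ in $W_q^i$. Write $\xi=\xi'+\xi''$, with $\xi'\in W_q^{i+1}$ and $\xi''\in X_q$. The map $\xi\mapsto(A_q^\top\xi)''$ is defined on $U_q^i\subset W_q^{i+1}$. Extend it to a linear map $L_q:W_q^{i+1}\to X_q$. For $\alpha,\omega>0$, define a quadratic form on $W_q^i$ by
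\[
\Phi_q(\xi):=h_q(\xi')^2-2\alpha(L_q\xi',\xi'')_q+\omega^2|\xi''|_q^2.
\]
If $\xi\in U_q^i$, then $\xi''=0$. For the bilinear form associated with $\Phi_q$, the left-hand side of \eqref{eq:inda} is therefore
\begin{equation}\label{eq:finsler}
\langle(A_q^\top\xi)',\xi\rangle_q+\lambda h_q(\xi)^2-\alpha|L_q\xi|_q^2,
\end{equation}
which does not involve $\omega$. If $\xi\in U_q^i\setminus\{0\}$ and $L_q\xi=0$, then $\xi\in U_q^{i+1}$, so \eqref{eq:finsler} is negative by the induction hypothesis. By (F1), we can fix $\alpha$ so that \eqref{eq:finsler} is negative definite on $U_q^i$ for all $q$.

Now let $\omega\to\infty$, and put $\tilde h_q(\xi):=(h_q(\xi')^2+\omega^2|\xi''|_q^2)^{1/2}$. Then $\Phi_q=(1+O(1/\omega))\tilde h_q^2$ uniformly on $W_q^i$, so $\Phi_q$ is positive definite for large $\omega$. Since $R_{qp}^\top$ maps $W_q^i$ into $W_p^i$ and $W_q^{i+1}$ into $W_p^{i+1}$, there is $c$ independent of $\omega$ such that
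\[
h_p\big((R_{qp}^\top\xi)'\big)\leq r''h_q(\xi')+c|\xi''|_q,\qquad\big|(R_{qp}^\top\xi)''\big|_p=\big|(R_{qp}^\top\xi'')''\big|_p\leq r|\xi''|_q.
\]
Hence $\tilde h_p(R_{qp}^\top\xi)\leq(r''+c/\omega)\tilde h_q(\xi)$. For large $\omega$, the norms $\Phi_q^{1/2}$ thus satisfy \eqref{eq:indb} with factor $r'$. This completes the induction.

At $i=0$ we have $W_q^0=\R^n$ and $U_q^0=\ker B_q^\top$. Writing $h_q=h_{Y_q}$, conditions \eqref{eq:ind} imply \eqref{eq:lmi} with $\chi=r'$. Therefore $M(\lambda)\leq r_*$.

\step{Step 3: The growth rate when (i)--(iii) hold.} Proposition~\ref{prop:upper} with $\hat b=r_*$ gives
\begin{equation}\label{eq:rstar}
\kappa(N)\leq N^Cr_*^N,\qquad N\geq2.
\end{equation}
If every $\|R_{qp}\|\leq1$, then $r_*=1$, which proves the polynomial bound.

To replace $r_*$ by $\varrho$, we let the gains remember past modes, as in path-dependent Lyapunov methods \cite{ld}. Fix $r>\varrho$ and $l\geq2$ with $\varrho_l<r^l$. Define a lifted plant whose modes are the words $w=(q_0,\ldots,q_i)$, $0\leq i<l$, with distinct consecutive letters. The word $w$ has the dynamics of its last letter $q_i$. For $q\neq q_i$, the $q$-successor of $w$ is $(w,q)$ if $i<l-1$, and is the one-letter word $(q)$ if $i=l-1$. The reset to this successor is $R_{qq_i}$, and all other resets are zero.

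Assigning to each word the subspace of its last letter turns reset-invariant families into reset-invariant families. By induction on \eqref{eq:recursion}, the lifted plant satisfies (ii). For $\delta>0$ define
\[
\bar Y_{(q)}:=I,\qquad\bar Y_{(w,q)}:=r^{-2}R_{qq_i}\bar Y_wR_{qq_i}^\top+\delta I\quad(i<l-1).
\]
For $i=l-1$ and small $\delta$ we have $r^{-2}R_{qq_i}\bar Y_wR_{qq_i}^\top\preceq(r^{-2l}\varrho_l^2+O(\delta))I\preceq\bar Y_{(q)}$. Hence the lifted plant has $r_*\leq r$. Every signal of the original plant lifts causally to a signal with the same switching times and the same dynamics. Applying \eqref{eq:rstar} to the lifted plant gives $\limsup\kappa(N)^{1/N}\leq r$, and $r>\varrho$ was arbitrary.

Conversely, fix a causal controller, a state $x_0$, and an admissible sequence $q_0,\ldots,q_N$. Choose the switching times one after another. If no further switch occurs, the trajectory is continuous, so the next switch can be placed before the state has moved by more than any given amount. The state after the last switch can thus be made arbitrarily close to $R_{q_Nq_{N-1}}\cdots R_{q_1q_0}x_0$. Hence $\Pi(N)\geq\max\{1,\varrho_N\}$, and \eqref{eq:jsr} follows.
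\end{pf}

\begin{cor}\label{cor:gap}
For a plant without resets that satisfies Assumption~\ref{as:ctrb}, either $\kappa(N)\leq N^C$ for all $N\geq2$, or $\Pi(N)\geq C^{-N}N!$ for all $N\geq1$. The first case occurs if and only if $S^*=\R^n$.
\end{cor}
\begin{pf}
Combine Theorems~\ref{thm:main} and~\ref{thm:test}.
\end{pf}

\section{APPLICATIONS TO PT-REGULATION}\label{sec:apps}
\subsection{PT-Regulation of Single-Input Plants}
Let $m=1$ and $n\geq2$. For each mode choose controllable canonical coordinates $z=G_qx$, in which $\dot z_i=z_{i+1}$ for $i<n$. Let $\tilde R_{qp}:=G_qR_{qp}G_p^{-1}$. The peaking exponent depends only on the zero patterns of these matrices.

\begin{prop}\label{prop:lp}
For a single-input plant with $n\geq2$, the exponent $\gamma$ is the least $g\geq0$ for which there are real numbers $w_i^q$ such that
\begin{subequations}\label{eq:lp}
\begin{align}
&1\leq w_2^q-w_1^q\leq w_3^q-w_2^q\leq\cdots\leq w_n^q-w_{n-1}^q,&&\forall q\in\Q,\label{eq:lpa}\\
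&w_j^p\leq w_i^q+g&&\text{whenever }(\tilde R_{qp})_{ij}\neq0.\label{eq:lpb}
\end{align}
\end{subequations}
\end{prop}
\begin{pf}
The function $M$ is unchanged by mode-dependent changes of coordinates. By Lemma~\ref{lem:cone}(a), we may therefore assume that every mode is a chain and that the resets are $\tilde R_{qp}$.

Suppose that \eqref{eq:lp} holds, and let $\lambda\geq1$. For $1\leq l<n$, let $\Delta_{q,l}$ be the diagonal matrix whose $i$-th entry is $\lambda$ raised to the power $w_l^q+(i-l)(w_{l+1}^q-w_l^q)$. It is a positive multiple of $D_s$ for some $s\geq\lambda$. By Lemma~\ref{lem:cone}(d),
\[
Y_q:=\sum_{l=1}^{n-1}\Delta_{q,l}Y_0\Delta_{q,l}\in\Y_q(\lambda).
\]
By the convexity in \eqref{eq:lpa}, the $i$-th entry of $\Delta_{q,l}$ is at most $\lambda^{w_i^q}$, with equality for $i\in\{l,l+1\}$. Thus $Y_q\asymp\Delta_q^2$, where $\Delta_q:=\diag(\lambda^{w_i^q})$. By \eqref{eq:lpb}, $\|\Delta_q^{-1}\tilde R_{qp}\Delta_p\|\leq C\lambda^g$. Hence $M(\lambda)\leq C\lambda^g$ and $\gamma\leq g$.

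Conversely, let \eqref{eq:lmi} hold with $\chi=2M(\lambda)$, and put $h_i^q:=h_{Y_q}(e_i)$. We omit $q$ for the moment. Lemma~\ref{lem:cone}(c) gives $h_{i+1}\geq\lambda h_i$. The matrix with entries $-(Y_{i+1,j}+Y_{i,j+1})$, $1\leq i,j<n$, is positive semidefinite. For $1<i<n$, its principal minor on $\{i-1,i\}$ gives
\[
|Y_{ii}+Y_{i-1,i+1}|\leq2|Y_{i-1,i}Y_{i,i+1}|^{1/2}.
\]
Since $|Y_{ij}|\leq h_ih_j$, we get $h_i^2\leq h_{i-1}h_{i+1}+2h_i(h_{i-1}h_{i+1})^{1/2}$. Hence $h_i^2\leq9h_{i-1}h_{i+1}$, an inequality of Landau type (compare \cite{kato}). For $\lambda>1$, the numbers $w_i^q:=\log_\lambda(3^{i^2}h_i^q)$ therefore satisfy \eqref{eq:lpa}.

Consider a nonzero row $i$ of $\tilde R_{qp}$, and let $j$ be the position of its last nonzero entry. Since $h_l^p\leq h_j^p/\lambda$ for $l<j$,
\[
\big(|(\tilde R_{qp})_{ij}|-C/\lambda\big)h_j^p\leq h_{Y_p}(\tilde R_{qp}^\top e_i)\leq2M(\lambda)h_i^q.
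\]
For large $\lambda$ it follows that $h_l^p\leq CM(\lambda)h_i^q$ for all $l\leq j$. Thus \eqref{eq:lpb} holds with $g=\log_\lambda(CM(\lambda))$, which tends to $\gamma$. The value of the linear program is therefore at most $\gamma$.
\end{pf}

\begin{example}[The generic case is the worst]
Suppose that $(\tilde R_{qp})_{1n}$ and $(\tilde R_{pq})_{1n}$ are nonzero for some $p\neq q$. Adding the two constraints \eqref{eq:lpb} gives $2g\geq2(n-1)$, so $\gamma=n-1$ by Lemma~\ref{lem:gamma}. Without resets, $(\tilde R_{qp})_{1n}\neq0$ means that $B_p\notin\mathrm{span}\{B_q,\ldots,A_q^{n-2}B_q\}$. A generic single-input plant without resets thus has optimal overshoot $(N!)^{n-1}e^{O(N)}$.
\end{example}

\begin{example}[Contracting resets can cause factorial peaking]
Let both of two modes be the double integrator, with the same reset matrix $R$ at each switch. If the $(1,2)$ entry of $R$ is zero, then $w_i^q=i$ is feasible with $g=0$, so $\gamma=0$. Otherwise $\gamma=1$ by the previous example. Hence any reset that feeds the velocity into the position forces an overshoot $N!\,e^{O(N)}$, however small $\|R\|$ is.
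\end{example}

\begin{example}[Fractional exponents]\label{ex:frac}
Take $\ell\geq2$ chains of length $n\geq2$. Let $R_{p+1,p}=I$ for $p<\ell$, let $R_{1\ell}=e_1e_n^\top$, and let all other resets be zero. Then \eqref{eq:lpb} gives $w_n^\ell\leq w_1^1+g\leq w_1^\ell+\ell g$, so $g\geq(n-1)/\ell$. Equality is feasible with $w_i^p=i-pg$. Thus $\gamma=(n-1)/\ell$.
\end{example}

\subsection{PT-Regulation of a Ring with Intermittent Actuators}
Consider $n$ nodes on a ring, indexed modulo $n$. Partition them into $\ell$ consecutive nonempty arcs $I_q=\{i_q,\ldots,i_{q+1}-1\}$, where $2\leq\ell\leq n$ and $q$ is taken modulo $\ell$. In mode $q$ the actuators on $I_q$ are unavailable, and there are no resets:
\begin{equation}\label{eq:ring}
\dot x_i=x_{i+1}\quad(i\in I_q),\qquad\dot x_i=x_{i+1}+u_i\quad(i\notin I_q).
\end{equation}
After feedback, mode $q$ consists of one chain on the nodes $i_q,\ldots,i_{q+1}$ and single integrators on the other nodes. Hence Assumption~\ref{as:ctrb} holds.

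\begin{prop}\label{prop:ring}
The plant \eqref{eq:ring} has $\gamma=n/\ell$, the average number of unavailable actuators per mode.
\end{prop}
\begin{pf}
If \eqref{eq:lmi} holds, then Lemma~\ref{lem:cone}(c) and \eqref{eq:equiv} give
\[
\lambda^{|I_q|}h_{Y_q}(e_{i_q})\leq h_{Y_q}(e_{i_{q+1}})\leq\chi\,h_{Y_{q+1}}(e_{i_{q+1}}).
\]
Multiplying over $q$ yields $\lambda^n\leq\chi^\ell$, so $\gamma\geq g:=n/\ell$.

Choose numbers $w_i$ with $w_{i+1}=w_i+1$ if $i$ and $i+1$ lie in the same arc, and $w_{i+1}=w_i+1-g$ otherwise. This is consistent around the ring because $n=\ell g$. Let $w_i^q=w_i+g$ if $i=i_{q+1}$, and $w_i^q=w_i$ otherwise. Then $w^q$ increases by one at each step along the chain of mode $q$. Using Lemma~\ref{lem:cone}(d) on that chain, and diagonal entries on the other nodes, we obtain $Y_q\in\Y_q(\lambda)$ with $Y_q\asymp\diag(\lambda^{2w_i^q})$. Since $|w_i^p-w_i^q|\leq g$, we have $M(\lambda)\leq C\lambda^g$ for $\lambda\geq1$.
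\end{pf}

\begin{cor}
Over all dimensions and numbers of modes, the set of peaking exponents is $\mathbb{Q}\cap[0,\infty)$. For plants without resets it is $\{0\}\cup(\mathbb{Q}\cap[1,\infty))$.
\end{cor}
\begin{pf}
Lemma~\ref{lem:gamma} and Theorem~\ref{thm:test} exclude all other values. Fully actuated plants have $\gamma=0$. Example~\ref{ex:frac} and Proposition~\ref{prop:ring} realize the remaining values.
\end{pf}

\subsection{Local PT-Regulation of Nonlinear Plants}\label{sec:nonlinear}
Consider the plant $\dot x=f_{\sigma}(x,u)$ with resets $x^+=\phi_{qp}(x)$. Let $\kappa_{\rm loc}(N)$ be the infimum of the numbers $P$ for which there are $\delta>0$ and a causal controller with the following property. For $|x_0|\leq\delta$ and $\sigma\in\Sigma(N)$, the solution exists on $[0,T)$, tends to $0$ as $t\to T$, and satisfies $|x(t)|+|u(t)|\leq P|x_0|$. The radius $\delta$ may depend on $N$ and $P$.

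\begin{prop}
Suppose that all $f_q$ and $\phi_{qp}$ are $C^2$ and vanish at the origin, and that the linearized plant satisfies Assumption~\ref{as:ctrb} and has peaking exponent $\gamma$. Then $\kappa_{\rm loc}(N)=(N!)^\gamma e^{O(N)}$ as $N\to\infty$.
\end{prop}
\begin{pf}
For the upper bound, take $N$ large and apply the feedback \eqref{eq:feedback} of the linearized plant. Suppose that $|x|\leq\lambda^{-3a-2}$. By \eqref{eq:gainsc}, the Taylor remainders of $f_q$ and $\phi_{qp}$ have Euclidean norm at most $C\lambda^{2a}|x|^2$. In any of the norms $|\cdot|_{Y_q(\lambda)}$ they are therefore at most $C\lambda^{3a}|x|v\leq v/(2\lambda)$, since $\lambda$ is large. Because $\hat b\lambda^\gamma\geq1$, the margins in \eqref{eq:gainsa}--\eqref{eq:gainsb} show that \eqref{eq:flowjump} still holds.

Let $\bar\lambda(t)$ be the upper bound in \eqref{eq:range}. We have shown that \eqref{eq:upper} holds at time $t$, provided that $|x|\leq\bar\lambda^{-3a-2}$ on $[0,t)$. The function $\bar\lambda^{3a+2}e^{-\mu_k}$ is bounded on $[0,T)$. If $|x_0|$ is small enough, \eqref{eq:upper} therefore implies $|x(t)|\leq\frac12\bar\lambda(t)^{-3a-2}$. By continuation, the solution exists and satisfies \eqref{eq:upper} on all of $[0,T)$. This gives the upper bound.

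For the lower bound, fix $N$ and a controller for the nonlinear plant with constant $P\geq1$. For signals with at most $N$ switches, apply the same inputs to the linearized plant, from the same $x_0$. By Gr\"onwall's inequality, the two states differ by $O(|x_0|^2)$ on $[0,T)$. The implied constant depends on $N$ and $P$, but not on $\sigma$. In particular, the state of the linearized plant at time $T$ is $O(|x_0|^2)$. Continue on $[T,2T)$ with a time-shifted linear feedback from Theorem~\ref{thm:main}(a).

For $x_0$ on a sufficiently small sphere, this defines a causal controller for the linearized plant on $[0,2T)$. Under at most $N$ switches, it steers the state to zero with overshoot at most $2P$. Extend it to all $x_0$ by scaling. Theorem~\ref{thm:converse}, with horizon $2T$ and $\lambda=N/T$, gives
\[
2P\geq\bar r^{-1}e^{-2N}\big(M(N/T)/\theta\big)^{N+1}.
\]
The lower bound now follows from \eqref{eq:gamma}.
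\end{pf}

\section{CONCLUSIONS}\label{sec:concl}
For switching plants with controllable linear modes, linear resets, and measured state and mode, the optimal overshoot of prescribed-time regulation grows like a rational power of the factorial of the chatter bound, up to an exponential factor. Linear feedback attains this order against all causal controllers. A subspace test identifies the plants for which the power is zero. Several questions are not settled here. The two sides of \eqref{eq:base} differ by a factor that depends on the numbers of states and modes, and we have not determined the best polynomial exponent in Corollary~\ref{cor:gap}. We have also not treated disturbances, or uncontrollable modes under the blow-up activation-time condition of \cite{oep}.

\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:cone}}
We omit the index $q$.

(a) By pole placement, choose $K$ so that $A+BK+\lambda I$ is Hurwitz. Lyapunov's equation gives $Y\succ0$ with $(A+BK)Y+Y(A+BK)^\top+2\lambda Y\prec0$. The terms containing $B$ vanish on $\ker B^\top$, so $Y\in\Y(\lambda)$. The other assertions follow directly from the definition.

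(b) The matrix $AY+YA^\top+2\lambda'Y$ is negative definite on $\ker B^\top$. By (F1), $AY+YA^\top+2\lambda'Y\prec\alpha BB^\top$ for some $\alpha$. Take $K=-\frac\alpha2B^\top Y^{-1}$.

(c) By the Cauchy--Schwarz inequality, $\lambda h_Y(\xi)^2\leq-\xi^\top AY\xi\leq h_Y(A^\top\xi)h_Y(\xi)$.

(d) Take a positive definite $Y_0\in\Y(1)$, and let $Y=D_sY_0D_s$. For a chain, $AD_s=sD_sA$, and therefore
\[
AY+YA^\top+2sY=sD_s(AY_0+Y_0A^\top+2Y_0)D_s.
\]
Since $D_s$ preserves $\ker B^\top$, we have $Y\in\Y(s)\subset\Y(\lambda)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:transfer}}
Fix $\eta>\eta_0$ and $\delta>0$. For a finite trajectory, write $z=(x,\delta u)$.

\step{Step 1: A storage function.} On the vector space of finite trajectories, consider the quadratic form
\[
\mathcal{J}(x,u):=\int_0^\infty\big(\eta^2|z|^2-|Hx|^2\big)dt\geq(\eta^2-\eta_0^2)\int_0^\infty|z|^2dt.
\]
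By controllability, the linear map $(x,u)\mapsto x(0)$ is onto. The function $V(\xi):=\inf\{\mathcal{J}(x,u):x(0)=\xi\}$ is the square of the quotient of a Hilbert seminorm. It is thus a quadratic form, $V(\xi)=\xi^\top P\xi$. Moreover, $|x(0)|^2=-2\int_0^\infty x^\top(Ax+Bu)dt$ is bounded by a fixed multiple of $\int_0^\infty|z|^2dt$, so $P\succ0$.

Start from $\xi$, apply a constant input $u$ on $[0,t]$, and continue with an arbitrary finite trajectory. This gives $V(\xi)\leq\int_0^t(\eta^2|z|^2-|Hx|^2)dt'+V(x(t))$. Subtracting $V(\xi)$, dividing by $t$, and letting $t\to0$, we obtain
\begin{equation}\label{eq:diss}
|H\xi|^2-2\xi^\top P(A\xi+Bu)\leq\eta^2\big(|\xi|^2+\delta^2|u|^2\big),\qquad\forall\xi,u.
\end{equation}

\step{Step 2: A stable filter.} Let
\[
F:=-A-\eta^2P^{-1},\qquad G:=\begin{bmatrix}\eta^2P^{-1}&-\delta^{-1}B\end{bmatrix}.
\]
For $\zeta=(\zeta_1,\zeta_2)\in\R^n\times\R^m$, inequality \eqref{eq:diss} with $u=\zeta_2/\delta$ gives
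\begin{align}
2\xi^\top P(F\xi+G\zeta)&=-2\xi^\top P(A\xi+B\zeta_2/\delta)+2\eta^2\xi^\top(\zeta_1-\xi)\notag\\
&\leq\eta^2|\zeta|^2-|H\xi|^2-\eta^2|\xi-\zeta_1|^2.\label{eq:filter}
\end{align}
Taking $\zeta=0$ yields $F^\top P+PF\preceq-H^\top H-\eta^2I$, so $F$ is Hurwitz. Taking $\zeta=\eta^{-2}G^\top P\xi$ and discarding the last two terms of \eqref{eq:filter} yields $FP^{-1}+P^{-1}F^\top\preceq-\eta^{-2}GG^\top$. Integrating these two Lyapunov inequalities, we find
\[
W_o:=\int_0^\infty e^{F^\top t}H^\top He^{Ft}dt\preceq P,\qquad W_c:=\int_0^\infty e^{Ft}GG^\top e^{F^\top t}dt\preceq\eta^2P^{-1}.
\]
Substitute $2t$ for $t$, bound operator norms by Frobenius norms, and use the Cauchy--Schwarz inequality:
\begin{align*}
\int_0^\infty\|He^{Ft}G\|\,dt&=2\int_0^\infty\big\|(He^{Ft}P^{-1/2})(P^{1/2}e^{Ft}G)\big\|\,dt\\
&\leq2\big(\tr(P^{-1}W_o)\tr(PW_c)\big)^{1/2}\leq2n\eta.
\end{align*}

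\step{Step 3: Recovering the initial state.} Along a finite trajectory, $Fx+Gz=-Ax-Bu=-\dot x$. Hence $\frac{d}{dt}(e^{Ft}x)=-e^{Ft}Gz$, and $x(0)=\int_0^\infty e^{Ft}Gz(t)\,dt$. It follows that
\[
|Hx(0)|\leq2n\eta\,\sup_{t\geq0}\big(|x(t)|^2+\delta^2|u(t)|^2\big)^{1/2}.
\]
Since $u$ is bounded, the result follows by letting $\delta\to0$ and $\eta\to\eta_0$. \hfill$\blacksquare$

\end{document}
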